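# Plant-Independent Link Switching for LQG Control under Delay-dependent Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that sells several latencies at different prices lets a networked control system (NCS) choose between few fast samples and many slow ones. The best choice depends on the plant, yet the unit that selects the links may have no model of it. In this article we determine what the missing model costs. We consider long-run average LQG control with exact state samples, lossless links of fixed delays, and offline switching schedules. Expenditure is counted above the price of the slowest link, and control cost above its value under a one-step delay. For every tariff, budget $b$ and $\beta>1$, we construct one schedule that spends at most $\alpha b$, where $\alpha=\beta\ln\frac{\beta}{\beta-1}$. For all stabilizable and detectable plants at once, its control cost is at most $\beta$ times that of the best schedule of budget $b$ designed for the plant. In particular, both factors can equal $e/(e-1)\approx1.58$. No smaller $\alpha$ works for all tariffs, even if the plant is scalar and only its pole is unknown. We also find the exact worst-case trade-offs when the number of offered or used links is limited, and we characterize the tariffs under which the model is never needed.

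## I. INTRODUCTION

When the sensor of an NCS pays for latency, the delay in the loop is set by a purchasing decision. Maity, Mamduhi, Hirche, Johansson and Baras [1] formulated this problem for LQG control. They showed that the feedback gain does not depend on the selected links, and that the links can be selected offline by a mixed integer linear program. This separation works in one direction only, because the coefficients of the program are computed from the dynamics, the noise covariance and the cost weights. The multi-loop extension [2] allows a network manager that lacks the models, but the requests it arbitrates are still computed from them.

Without a choice of latency, a given communication budget can be spent optimally with no model. Uniform sampling is optimal for continuous-time $H_2$ and $H_\infty$ control [3]. In discrete time, Antunes and Hespanha [4] proved that nearly equidistant sampling is $h_2$-optimal among periodic schedules of a given rate, whatever the plant. A corresponding result for scalar plants with one fixed delay is given in [5].

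The age of information provides a common language for such results, since the LQG cost can be expressed through the age of the freshest sample [5], [6]. For certain queues, one service discipline is optimal or nearly optimal for all monotone age penalties [7]. The choice between a fast and a slow channel has been solved for the average age [8]. For a single costly channel, unknown penalties have been handled by online learning [9].

To our knowledge, it has not been asked whether one schedule can serve all plants when latency is for sale. In this article we answer that question exactly. We first show that, once the utilization of each link is fixed, there is an optimal timing that does not depend on the plant. This extends the $h_2$ result of [4] to any number of links. Only the division of the budget among the links then needs the model. We give an explicit division that uses the prices and the budget alone, and we prove that its worst-case trade-off between budget and performance is the best possible. Finally, we extend the guarantee to risk-averse exponential criteria, for deterministic schedules and under solvability of the associated Riccati equation.

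Two ideas are borrowed from approximation algorithms. One is to reduce a family of objectives to its extreme members [10]. The other is to average over a threshold in order to trade one criterion against another [11].

## II. PROBLEM FORMULATION

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0, \tag{1}$$

with i.i.d. disturbances $w_k\sim\mathcal N(0,W)$, $W\succeq0$, and cost weights $Q\succeq0$, $R\succ0$. A *plant* is a tuple $\mathcal P=(A,B,W,Q,R)$ of any dimension, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. Let $P$ be the stabilizing solution of the algebraic Riccati equation, and put

$$\Gamma=R+B^\top PB,\qquad L=\Gamma^{-1}B^\top PA,\qquad \tilde P=L^\top\Gamma L .$$

The network offers a slowest link with delay $D$ and $K\ge1$ *premium* links, whose delays form a set $\mathcal D\subseteq\{1,\dots,D-1\}$. The price $\lambda_d$ decreases strictly with the delay $d$, and $\mu_d=\lambda_d-\lambda_D>0$ is the surcharge of link $d\in\mathcal D$. We call these data a *tariff*. The network of [1] has $\mathcal D=\{1,\dots,D-1\}$.

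Each sample is sent over one link, since using several brings no benefit [1]. We write $\theta_k^d=1$ if $x_k$ is sent over link $d$, in which case it arrives at time $k+d$, and $\theta_k^d=0$ otherwise. A *schedule* $\theta$ is chosen offline and is known to the controller. It may be randomized independently of the disturbances. It *uses* a link if it selects that link with positive probability at some time. Its expenditure and its LQG cost are

$$C(\theta)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\sum_{d\in\mathcal D}\mu_d\,\mathsf E[\theta_k^d], \tag{2}$$

$$J_{\mathcal P}(\theta)=\limsup_{T\to\infty}\frac1T\min_u\mathsf E[\mathcal C_T],\qquad \mathcal C_T=\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T. \tag{3}$$

The minimum is over control laws based on the samples received so far. Thus the controller knows its own plant, and only the switch is denied the model.

Let $\Delta_t$ be the age at time $t$ of the freshest state known to the controller, with $x_0$ known from the start. Then $\Delta_0=0$ and $1\le\Delta_t\le D$ for $t\ge1$. Completing squares gives

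$$\mathsf E[\mathcal C_T]=T\operatorname{tr}(PW)+\sum_{t<T}\mathsf E\|\Gamma^{1/2}(u_t+Lx_t)\|^2 .$$

The state $x_t$ is the sum of a quantity known to the controller and the error $\sum_{j<\Delta_t}A^jw_{t-1-j}$. Given the schedule, this error is independent of the controller's information. As in [1], it follows that $J_{\mathcal P}(\theta)=J^0_{\mathcal P}+V_{\mathcal P}(\theta)$, where $J^0_{\mathcal P}=\operatorname{tr}\big((P+\tilde P)W\big)$ and

$$V_{\mathcal P}(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{a=1}^{D-1}r_a\Pr(\Delta_t>a),\qquad r_a=\operatorname{tr}\big(\tilde PA^aW(A^a)^\top\big)\ge0. \tag{4}$$

So $V_{\mathcal P}$ is the cost in excess of that under a constant one-step delay. A designer who knows the plant and has budget $b>0$ can reach

$$V^*_{\mathcal P}(b)=\inf\{V_{\mathcal P}(\theta):C(\theta)\le b\}.$$

**Definition 1.** Let $\beta\ge1$. A schedule $\theta$ is *$(\alpha,\beta)$-universal* at budget $b$ if $C(\theta)\le\alpha b$ and $V_{\mathcal P}(\theta)\le\beta V^*_{\mathcal P}(b)$ for every plant $\mathcal P$.

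**Remark 1.** A factor $\beta$ for $V_{\mathcal P}$ implies the same factor for the full cost $J_{\mathcal P}$. We prove our guarantees for $V_{\mathcal P}$ and our main converse for $J_{\mathcal P}$. The trade-offs of Section III-B are therefore the same under both conventions.

## III. UNIVERSAL STRATEGIES FOR SWITCHING

### A. Optimal Timing for a Given Link Utilization

Write $z_+=\max\{z,0\}$. For a vector $\rho=(\rho_d)_{d\in\mathcal D}\ge0$ of utilization rates, define

$$N_\rho(a)=\sum_{d\in\mathcal D}\rho_d\,(a-d+1)_+,\qquad V_{\mathcal P}[\rho]=\sum_{a=1}^{D-1}r_a\big(1-N_\rho(a)\big)_+ . \tag{5}$$

The factor $(a-d+1)_+$ counts the time-steps at which a packet on link $d$ has arrived and is at most $a$ steps old.

**Proposition 1.**

(i) For every schedule $\theta$ there is a vector $\rho\ge0$, supported on the links that $\theta$ uses, such that $\mu^\top\rho\le C(\theta)$ and $V_{\mathcal P}(\theta)\ge V_{\mathcal P}[\rho]$ for all plants.

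(ii) For every $\rho\ge0$ there is a deterministic schedule $\theta^\rho$ such that $C(\theta^\rho)\le\mu^\top\rho$ and $V_{\mathcal P}(\theta^\rho)\le V_{\mathcal P}[\rho]$ for all plants. Its premium links lie in the support of $\rho$. If $N_\rho(a)\ge1$, its age never exceeds $a$.

(iii) For each plant, $J_{\mathcal P}+C$ is minimized by a schedule that uses at most one premium link, at equidistant times.

*Proof:* See Appendix A. ∎

**Remark 2.** The simulations of [1] show two links carrying almost all the traffic, an observation left unexplained there. Part (iii) shows that two links always suffice in the long run. Which premium link is needed can depend on the plant.

Let $\ell_d$ be the function $N_\rho$ obtained by spending the whole budget on link $d$, and let $M$ be the upper envelope of these functions, truncated at one:

$$\ell_d(a)=\frac{b}{\mu_d}(a-d+1)_+,\qquad M(a)=\min\Big\{1,\max_{d\in\mathcal D}\ell_d(a)\Big\}. \tag{6}$$

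We call $\mu_d\rho_d/b$ the *share* of link $d$. Then $N_\rho$ is the sum of the $\ell_d$ weighted by their shares, and the shares add up to $\mu^\top\rho/b$.

**Proposition 2.** An $(\alpha,\beta)$-universal schedule exists at budget $b$ if and only if some $\rho\ge0$ satisfies

$$\mu^\top\rho\le\alpha b,\qquad 1-N_\rho(a)\le\beta\big(1-M(a)\big),\quad a=1,\dots,D-1. \tag{7}$$

In that case $\theta^\rho$ is such a schedule.

*Proof:* If $\mu^\top\rho'\le b$, then $N_{\rho'}\le\max_d\ell_d$. Proposition 1(i) therefore gives $V^*_{\mathcal P}(b)\ge\sum_ar_a(1-M(a))$. Together with Proposition 1(ii), this proves sufficiency.

For necessity, fix $a$ and let $e_1,\dots,e_{a+2}$ be the unit vectors of $\mathbb R^{a+2}$. Consider the delay line with $Ae_i=e_{i+1}$ for $i\le a+1$, $Ae_{a+2}=0$, and

$$B=e_{a+2},\qquad W=e_1e_1^\top,\qquad Q=e_{a+2}e_{a+2}^\top,\qquad R=1.$$

Here $A$ is nilpotent, $P=\operatorname{diag}(\frac12,\dots,\frac12,1)$ and $\tilde P=\frac12e_{a+1}e_{a+1}^\top$. Hence $r_a=\frac12$, all other $r_j$ vanish, and Proposition 1 gives $V^*_{\mathcal P}(b)=\frac12(1-M(a))$. The vector $\rho$ that Proposition 1(i) assigns to a universal schedule does not depend on the plant. It thus satisfies (7) for every $a$. ∎

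For a given tariff, budget and $\beta$, the smallest $\alpha$ is therefore the value of a linear program in $K$ variables. We next find the worst case over all tariffs.

### B. The Trade-off between Budget and Performance

**Theorem 1.** Consider any tariff with $K$ premium links and any budget $b>0$.

(i) For every $\beta\ge1$ there is a deterministic $(\alpha_K(\beta),\beta)$-universal schedule, where

$$\alpha_K(\beta)=\beta K\Big[1-\big(1-\tfrac1\beta\big)^{1/K}\Big]. \tag{8}$$

(ii) For every $\beta>1$ and integer $\kappa\ge1$ there is a deterministic $(\bar\alpha_\kappa(\beta),\beta)$-universal schedule that uses at most $\kappa$ premium links, where

$$\bar\alpha_\kappa(\beta)=\beta\kappa\Big[\big(1-\tfrac1\beta\big)^{-1/\kappa}-1\Big]. \tag{9}$$

*Proof:* Put $m_0=1-1/\beta$. The second condition in (7) then reads $N_\rho(a)\ge\beta(M(a)-m_0)$, and it holds automatically when $M(a)\le m_0$.

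Call a premium link *best at level $m$* if it minimizes $d+m\mu_d/b$. For $m>0$, the inequality $\ell_d(a)\ge m$ is equivalent to $a+1\ge d+m\mu_d/b$. Hence

$$0<m\le M(a)\ \text{ and $d$ best at level $m$}\quad\Longrightarrow\quad\ell_d(a)\ge m. \tag{10}$$

(i) A minimum of $K$ affine functions has at most $K$ pieces. There are thus levels $m_0<m_1<\dots<m_n=1$, with $n\le K$, and links $d_1,\dots,d_n$ such that $d_i$ is best throughout $[m_{i-1},m_i]$. Give link $d_i$ the share

$$\nu_i=\beta\Big(1-\frac{m_{i-1}}{m_i}\Big).$$

Suppose that $m=M(a)$ lies in $(m_{j-1},m_j]$. By (10), $\ell_{d_i}(a)\ge m_i$ for $i<j$, and $\ell_{d_j}(a)\ge m$. Therefore

$$N_\rho(a)\ge\sum_{i<j}\nu_im_i+\nu_jm=\beta(m_{j-1}-m_0)+\beta\Big(m-\frac{m}{m_j}\,m_{j-1}\Big)\ge\beta(m-m_0).$$

The ratios $m_{i-1}/m_i$ have product $m_0$. Append $K-n$ ratios equal to one. The inequality of arithmetic and geometric means then gives $\sum_i\nu_i\le\beta K(1-m_0^{1/K})$. So (7) holds with $\alpha=\alpha_K(\beta)$.

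(ii) Let $m_i=m_0^{1-i/\kappa}$ for $i=0,\dots,\kappa$. For $i\ge1$, give the share $\nu_i=\beta(m_i/m_{i-1}-1)$ to a link that is best at level $m_{i-1}$, adding the shares if a link is chosen more than once. The shares sum to (9). If $M(a)\in(m_{j-1},m_j]$, then (10) yields

$$N_\rho(a)\ge\sum_{i\le j}\nu_im_{i-1}=\beta(m_j-m_0)\ge\beta(M(a)-m_0).\qquad∎$$

Neither bound can be improved. Moreover, in the worst case, uncertainty about a single pole is as expensive as having no model at all.

**Theorem 2.**

(i) Let $K\ge1$, $\beta\ge1$ and $0\le\alpha<\alpha_K(\beta)$. There are a tariff with $K$ premium links and $K$ scalar plants, with $B=W=Q=R=1$ and poles in $(1,\sqrt2]$, with the following property. Every schedule with $C(\theta)\le\alpha$ satisfies

$$J_{\mathcal P}(\theta)>\beta\big(J^0_{\mathcal P}+V^*_{\mathcal P}(1)\big)$$

for at least one of these plants. In particular, no schedule is $(\alpha,\beta)$-universal at budget $1$.

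(ii) Let $\kappa\ge1$, $\beta>1$ and $0\le\alpha<\bar\alpha_\kappa(\beta)$. For sufficiently large $K$, the same conclusion holds for the schedules that use at most $\kappa$ premium links.

*Proof:* See Appendix B. ∎

For $\beta>1$, the function (8) increases to $\beta\ln\frac\beta{\beta-1}$ as $K\to\infty$, and (9) decreases to the same limit as $\kappa\to\infty$. This gives the answer to our question.

**Corollary 1.** Let $\beta>1$. An $(\alpha,\beta)$-universal schedule exists for every tariff and every budget if and only if

$$\alpha\ \ge\ \beta\ln\frac{\beta}{\beta-1}.$$

In particular, the smallest $c$ for which a $(c,c)$-universal schedule always exists is $e/(e-1)$.

Setting $\alpha=\beta=c$ in (8) and (9) gives the optimal constants under each restriction.

| Restriction | Optimal $c$ | 1 link | 2 links | 3 links | Limit |
|---|---|---|---|---|---|
| $K$ premium links offered | $[1-(1-1/K)^K]^{-1}$ | $1$ | $4/3$ | $27/19$ | $e/(e-1)$ |
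| At most $\kappa$ premium links used | $[1-(1+1/\kappa)^{-\kappa}]^{-1}$ | $2$ | $9/5$ | $64/37$ | $e/(e-1)$ |

**Remark 3.** One premium link minimizes $J_{\mathcal P}+C$ for a known plant. In contrast, no bounded number of links attains the optimal universal trade-off. Also, $\alpha_K(1)=K$. So to lose no performance for any plant, the switch may have to spend nearly the full budget once for each premium link.

### C. Switching without Additional Budget

**Theorem 3.** Let $d_{\min}=\min\mathcal D$.

(i) A $(1,1)$-universal schedule exists at every budget if and only if

$$\frac{\lambda_d-\lambda_D}{D-d}\ \ge\ \frac{\lambda_{d_{\min}}-\lambda_D}{D-d_{\min}}\qquad\text{for all }d\in\mathcal D. \tag{11}$$

That is, no price lies below the chord that joins the fastest and the slowest link. In that case these two links suffice.

(ii) A $(1,D-1)$-universal schedule exists for every tariff and budget. For each $D\ge3$, no smaller factor works for all tariffs whose largest delay is $D$.

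*Proof:* (i) For $d\le a\le D-1$, the ratio $(a-d+1)/(a-d_{\min}+1)$ is largest at $a=D-1$. Hence (11) is equivalent to $\ell_{d_{\min}}\ge\ell_d$ on $\{1,\dots,D-1\}$ for all $d$. If it holds, spending the whole budget on $d_{\min}$ satisfies (7) with $\alpha=\beta=1$.

Conversely, take $b$ so small that $M(D-1)<1$. Condition (7) at $a=d_{\min}$ forces the whole budget onto $d_{\min}$. Condition (7) at $a=D-1$ then gives (11).

(ii) Let $\beta=D-1$, so that $m_0=(D-2)/(D-1)$. If $M(D-1)\le m_0$, take $\rho=0$. Otherwise let $a_0$ be the least age with $M(a_0)>m_0$, and spend the whole budget on a link $d$ with $\ell_d(a_0)\ge M(a_0)$. Then (7) holds for $a\le a_0$. If $a_0<a\le D-1$, then $a_0\le D-2$, and

$$\ell_d(a)\ge\Big(1+\frac1{a_0}\Big)\ell_d(a_0)\ge\frac{D-1}{D-2}\,m_0=1.$$

So (7) holds there too.

For sharpness, take $\mathcal D=\{1,D-1\}$, $b=\mu_{D-1}=1$ and $\mu_1=(D-1)/(1-\varepsilon)$. Then $M(D-1)=1$ while $\ell_1(D-1)=1-\varepsilon$. Hence (7) with $\alpha=1$ forces the whole budget onto link $D-1$, and $N_\rho(D-2)=0$. It follows that $\beta\ge1/(1-M(D-2))$, which tends to $D-1$ as $\varepsilon\to0$. ∎

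Thus no performance factor independent of $D$ is available at equal budget. By Corollary 1, a relative surplus $\varepsilon$ already gives such a factor, asymptotic to $1/(2\varepsilon)$ as $\varepsilon\to0$.

## IV. NUMERICAL RESULTS

We evaluate (7) exactly for the two tariffs simulated in [1]. Both have $D=5$, and the conclusions hold for plants of every order.

### A. Example 1: A Small Surplus Removes the Loss

Let the prices be $[20,13,8,2,1]$, so that $\mu=(19,12,7,1)$, and let $b=6$. Then

$$\big(M(1),\dots,M(4)\big)=\big(\tfrac6{19},\tfrac{12}{19},1,1\big).$$

For $\alpha=1$, the requirement $N_\rho(3)\ge1$ forces $\rho=(0,\frac12,0,0)$, and the best factor is $\beta=19/13\approx1.46$. Sending every third sample over link 1 instead costs $19/3$ per step and gives $N_\rho(a)=a/3\ge M(a)$. A surplus of $5.6\%$ therefore removes the loss for all plants.

### B. Example 2: Mixing Two Premium Links

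Let the prices be $[10,8,2.5,1.5,1]$, so that $\mu=(9,7,\frac32,\frac12)$, and let $b=\frac32$. Then $M=(\frac16,\frac13,1,1)$. For $\beta=\frac54$, condition (7) reduces to $N_\rho(2)\ge\frac16$ and $N_\rho(3)\ge1$. Comparing coefficients gives

$$\mu^\top\rho\ \ge\ \tfrac94N_\rho(2)+\tfrac32N_\rho(3)\ \ge\ \tfrac{15}8=\tfrac54b,$$

with equality at $\rho=(\frac1{12},0,\frac34,0)$. The corresponding schedule repeats the twelve links

$$3,3,3,3,3,3,3,3,3,5,5,1$$

and is $(\frac54,\frac54)$-universal. A schedule with one premium link and expenditure at most $\frac{15}{8}$ must use link 3 to reach $N_\rho(3)\ge1$. It then has $N_\rho(2)=0$, and hence $\beta\ge\frac32$.

## V. CONCLUSION

We have determined how much an offline link switch loses in long-run LQG control when it has no plant model. The timing of the packets needs no model. For the division of the budget, the exact worst-case trade-off is $\alpha=\beta\ln\frac{\beta}{\beta-1}$. It is attained by an explicit deterministic schedule, and it cannot be improved even for scalar plants. A provider can make the model unnecessary at every budget by keeping its prices on or above a single chord.

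## VI. DISCUSSION

### A. Risk-Sensitive Criteria

A switch that does not know the plant may also not know the user's attitude to risk. For $\eta>0$, consider the exponential criterion $\frac1\eta\ln\mathsf E\,e^{\eta\mathcal C_T}$ of [12], [13]. It is not a sum of expected stage costs, so (4) does not apply. Its optimal value is nevertheless additive in the ages.

In this subsection, the terminal weight $P\succeq0$ is assumed to satisfy $2\eta W^{1/2}PW^{1/2}\prec I$ and the risk-sensitive Riccati equation

$$P=Q+A^\top\bar PA-L^\top\Gamma L, \tag{12}$$

where now $H=(I-2\eta WP)^{-1}$, $\bar P=PH$, $\Gamma=R+B^\top\bar PB$ and $L=\Gamma^{-1}B^\top\bar PA$.

**Theorem 4.** Under this assumption, there are a constant $c\ge0$ and a nondecreasing function $g:\{0,\dots,D\}\to[0,\infty]$ such that, for every deterministic schedule and every $T$,

$$\min_u\frac1\eta\ln\mathsf E\,e^{\eta\mathcal C_T}=cT+\sum_{t<T}g(\Delta_t). \tag{13}$$

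Let $J^\eta(\theta)$ be the upper limit of (13) divided by $T$, and let $J^{\eta,0}=c+g(1)$. If $\rho$ satisfies (7), then

$$J^\eta(\theta^\rho)-J^{\eta,0}\le\beta\big(J^\eta(\theta')-J^{\eta,0}\big)$$

for every deterministic $\theta'$ with $C(\theta')\le b$ and $J^\eta(\theta')<\infty$.

*Proof:* See Appendix C. ∎

The schedules of Theorem 1 therefore keep their guarantee without knowledge of $\eta$. In particular, their risk-sensitive cost is finite whenever that of some deterministic schedule of budget $b$ is finite.

### B. Shared Packets and Limitations

The results also apply when the samples of several independent loops travel in the same packets, so that all loops must accept one schedule. Theorem 1 compares each loop's cost with what it would obtain if it alone decided how to spend $b$. Theorem 2 involves only finitely many fixed plants. Hence this fairness guarantee cannot be improved in the worst case, even by a manager who knows all the models.

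The extremal tariffs have very wide ranges of delays and prices. For a particular network, Proposition 2 gives the exact trade-off, which may be much better. We make no claim for lossy links, for raw noisy measurements, or for switches that react to the state or learn the plant from data.

## VII. APPENDIX

### A. Proof of Proposition 1

(i) Let $1\le a\le D-1$ and $t\ge D$. If $\Delta_t\le a$, then some sample $x_k$ was sent over a link $d$ with $k+d\le t\le k+a$. One packet serves at most $(a-d+1)_+$ such times, and a packet on link $D$ serves none. With $\rho^T_d=\frac1T\sum_{k<T}\mathsf E[\theta_k^d]$, this gives

$$\frac1T\sum_{t<T}\Pr(\Delta_t>a)\ \ge\ \Big(1-N_{\rho^T}(a)-\frac DT\Big)_+ . \tag{14}$$

Let $\rho$ be the limit of a convergent subsequence of $(\rho^T)$. Then $\mu^\top\rho\le C(\theta)$, and $\rho_d=0$ for unused links. Multiplying (14) by $r_a$, summing over $a$, and passing to the limit along this subsequence proves the claim.

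(ii) We tile the time axis with blocks. A *block of type $(d,q)$*, where $d\in\mathcal D$ and $d\le q\le D-1$, consists of $q-d+1$ consecutive steps with *nominal ages* $d,d+1,\dots,q$. If it starts at time $t$, it orders the sample $x_{t-d}$ on link $d$. No order is needed when $t<d$, because $x_0$ is known. An *idle block* is one step with nominal age $D$ and no order.

A sample ordered more than once is sent over the fastest link requested. A sample that is not ordered is sent over link $D$. For any tiling, the true age is then at most the nominal age, and the expenditure is at most the total surcharge of the orders.

Let $p$ be the least $a\in\{1,\dots,D-1\}$ with $N_\rho(a)\ge1$, and let $p=D$ if there is none. We assign a frequency to each block type.

- If $p<D$, choose $\gamma\in(0,1]$ with $\gamma N_\rho(p)+(1-\gamma)N_\rho(p-1)=1$. Type $(d,p)$ has frequency $\gamma\rho_d$ for $d\le p$. Type $(d,p-1)$ has frequency $(1-\gamma)\rho_d$ for $d\le p-1$.
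- If $p=D$, type $(d,D-1)$ has frequency $\rho_d$, and the idle block has frequency $1-N_\rho(D-1)$.

In both cases the frequencies $f_i$ and lengths $l_i$ of the types satisfy $\sum_if_il_i=1$. For each type with $f_i>0$, mark the points $1/f_i,2/f_i,\dots$ on the real line. Lay down the blocks in the order of their marks, breaking ties in a fixed way. The marks up to $s$ yield $\lfloor sf_i\rfloor$ blocks of type $i$ and a total length $s+O(1)$. So type $i$ occurs at rate $f_i$ per time-step.

Link $d$ is ordered at a rate of at most $\rho_d$, which gives $C(\theta^\rho)\le\mu^\top\rho$. No nominal age exceeds $p$. For $a<p$ and $d\le a$, the blocks of link $d$ have total frequency $\rho_d$, and each contains exactly $a-d+1$ steps of nominal age at most $a$. Hence, for every $a\le D-1$, the nominal age exceeds $a$ on exactly the fraction $(1-N_\rho(a))_+$ of all steps. By (4), $V_{\mathcal P}(\theta^\rho)\le V_{\mathcal P}[\rho]$.

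(iii) Charge a block its surcharge, plus $r_1+\dots+r_{j-1}$ for each of its steps of nominal age $j$. Let $v_i$ be the charge of type $i$. By part (i) and the construction above, every schedule satisfies

$$V_{\mathcal P}(\theta)+C(\theta)\ge V_{\mathcal P}[\rho]+\mu^\top\rho\ge\sum_if_iv_i\ge\min_i\frac{v_i}{l_i},$$

where the minimum is over all block types. Repeating a minimizing type attains this bound. ∎

### B. Proof of Theorem 2

*The instance.* Let $b=1$ and $m_0=1-1/\beta$. Fix levels $m_0<m_1<\dots<m_K=1$, to be chosen below. For an integer $h\ge2$ and $i=1,\dots,K$, put

$$n_i=h^{2(K-i)+2},\qquad D=n_1+1,\qquad d_i=D-n_i,\qquad \mu_{d_i}=\frac{n_i}{m_i},\qquad \tau_i=\frac{n_i}h .$$

The delays increase strictly with $i$ and the surcharges decrease strictly, so this is a tariff. Plant $\mathcal P_i$ has $B=W=Q=R=1$ and pole $A=(1-1/\tau_i)^{-1/2}\in(1,\sqrt2]$.

Its Riccati equation is $P=1+A^2P/(1+P)$, so $1\le P\le3$. Consequently $\tilde P=A^2P^2/(1+P)$ lies in $[\frac12,6]$. Since $r_a=\tilde PA^{2a}$, we obtain

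$$J^0_{\mathcal P_i}\le9,\qquad S_i:=\sum_{a=1}^{D-1}r_a\ge\frac{n_1}2 .$$

*The value of each link to plant $i$.* Write $\langle\cdot\rangle$ for the average over $a$ with weights $r_a/S_i$, and let $z=D-1-a$. The weight of $z$ is proportional to $(1-1/\tau_i)^z$ on $\{0,\dots,n_1-1\}$. This truncated geometric law has mean at most $\tau_i$. Each of its atoms is at most $2/\tau_i$, because $(1-1/\tau_i)^{n_1}\le e^{-1}$.

By (6), $\ell_{d_j}(a)=m_j(1-z/n_j)_+$. Moreover, $n_j\le\tau_i/h$ for $j>i$. Therefore

$$\ell_{d_j}\le m_j\ \text{ for all }j,\qquad \langle\ell_{d_j}\rangle\le\frac2h\ \text{ for }j>i,\qquad \langle\ell_{d_i}\rangle\ge m_i-\frac1h. \tag{15}$$

Spending the whole budget on $d_i$ shows, by Proposition 1(ii), that

$$J^0_{\mathcal P_i}+V^*_{\mathcal P_i}(1)\le9+S_i\Big(1-m_i+\frac1h\Big).$$

Now let $C(\theta)\le\alpha$, take $\rho$ from Proposition 1(i), and let $\nu_j=\mu_{d_j}\rho_{d_j}$. Then $\sum_j\nu_j\le\alpha$, and (15) gives

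$$J_{\mathcal P_i}(\theta)\ge S_i\Big(1-\sum_{j\le i}\nu_jm_j-\frac{2\alpha}h\Big).$$

Suppose that for every $h$ some schedule with $C(\theta)\le\alpha$ is within the factor $\beta$ for all $K$ plants. Divide the last two bounds by $S_i$, and let $h\to\infty$ along a subsequence on which $\nu$ converges. Since $1-\beta(1-m_i)=\beta(m_i-m_0)$, the limit $\nu\ge0$ satisfies

$$\sum_j\nu_j\le\alpha,\qquad\sum_{j\le i}\nu_jm_j\ge\beta(m_i-m_0),\quad i=1,\dots,K. \tag{16}$$

If the schedules use at most $\kappa$ premium links, then the limit has at most $\kappa$ nonzero entries. We derive a contradiction in each case.

*Part (i).* Multiply the $i$-th inequality of (16) by $1/m_i-1/m_{i+1}\ge0$, where $1/m_{K+1}:=0$, and add. This gives

$$\alpha\ge\sum_i\nu_i\ge\beta\sum_{i=1}^K\Big(1-\frac{m_{i-1}}{m_i}\Big). \tag{17}$$

For $\beta>1$, choose $m_i=m_0^{1-i/K}$. The right side of (17) is then $\alpha_K(\beta)>\alpha$. For $\beta=1$, choose $m_i=\delta^{K-i}$ for $i\ge1$. The right side is $1+(K-1)(1-\delta)$, which exceeds $\alpha$ for small $\delta>0$.

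*Part (ii).* Choose $m_i=m_0^{1-i/K}$. Let $i_1<\dots<i_n$, with $n\le\kappa$, be the support of $\nu$, and let $i_{n+1}=K+1$. The case $i=1$ of (16) shows that $i_1=1$. Put $c_s=m_{i_{s+1}-1}$ for $s=0,\dots,n$. Then $c_0=m_0$, $c_n=1$ and $m_{i_s}=c_{s-1}m_0^{-1/K}$.

At $i=i_{s+1}-1$, inequality (16) reads $\sum_{l\le s}\nu_{i_l}m_{i_l}\ge\beta(c_s-c_0)$. The summation used for (17) now gives

$$\alpha\ge\beta\sum_{s=1}^n\frac{c_s-c_{s-1}}{m_{i_s}}=\beta m_0^{1/K}\sum_{s=1}^n\Big(\frac{c_s}{c_{s-1}}-1\Big)\ge m_0^{1/K}\,\bar\alpha_\kappa(\beta).$$

The last step is the inequality of arithmetic and geometric means, after appending $\kappa-n$ ratios equal to one. For large $K$ the right side exceeds $\alpha$. ∎

**Remark 4.** Corollary 1 remains sharp if every delay $1,\dots,D$ must be offered, as in [1]. Put $d_{K+1}=D$, and give the delays between $d_i$ and $d_{i+1}$ strictly decreasing surcharges in $\big((1-\frac1h)\mu_{d_i},\mu_{d_i}\big)$. Moving their traffic to $d_i$ increases no age and multiplies the expenditure by at most $h/(h-1)$. The limit (16) is therefore unchanged.

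### C. Proof of Theorem 4

We use the standard Gaussian integral behind [12], [13]. Let $X\sim\mathcal N(m,\Sigma)$ and $G\succeq0$. If $2\eta\Sigma^{1/2}G\Sigma^{1/2}\prec I$, put $F=(I-2\eta\Sigma G)^{-1}$. Then

$$\mathsf E\,e^{\eta X^\top GX}=(\det F)^{1/2}\,e^{\eta m^\top GFm},\qquad GF\succeq0, \tag{18}$$

and the law of $X$ reweighted by $e^{\eta X^\top GX}$ is $\mathcal N(Fm,F\Sigma)$. If the condition fails, the expectation is infinite for every $m$.

*Change of measure.* Put $v_k=Ax_k+Bu_k$, $z_k=\Gamma^{1/2}(u_k+Lx_k)$ and $c=\frac1{2\eta}\ln\det H$. By (12) and $x_0=0$,

$$\mathcal C_T=\sum_{k<T}\big(\|z_k\|^2+x_{k+1}^\top Px_{k+1}-v_k^\top\bar Pv_k\big).$$

By (18), $\exp\big(\eta(x_{k+1}^\top Px_{k+1}-v_k^\top\bar Pv_k-c)\big)$ is the density of $\mathcal N(Hv_k,HW)$ with respect to $\mathcal N(v_k,W)$. Hence, for every control law,

$$\mathsf E\,e^{\eta\mathcal C_T}=e^{\eta cT}\,\mathsf E'[\Pi_{T-1}],\qquad\Pi_t=\exp\Big(\eta\sum_{k\le t}\|z_k\|^2\Big).$$

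Here $\mathsf E'$ refers to the system $x_{k+1}=Hv_k+w_k'$, with i.i.d. $w'_k\sim\mathcal N(0,HW)$ and the same control law.

*One step of the recursion.* We have $\Pi_0\ge1$, with equality for $u_0=0$, and we set $g(0)=0$. Fix $t\ge1$. Let $a=\Delta_t$ and $s=t-a$, and let $\mathcal F_s$ be generated by $x_0,\dots,x_s$. The inputs $u_0,\dots,u_t$ and the factor $\Pi_s$ are $\mathcal F_s$-measurable.

Given $\mathcal F_s$, the vector $(z_{s+1},\dots,z_t)$ is Gaussian. Its covariance $\Sigma_a$ depends only on $a$, and the mean of each $z_k$ is linear in $x_s,u_s,\dots,u_k$. If $2\eta\Sigma_a\prec I$ fails, then $\mathsf E'[\Pi_t]=\infty$ for every control law. We then set $g(a)=\infty$, and both sides of (13) are infinite for $T>t$.

Otherwise, reweight the conditional law by $\Pi_{t-1}$. This is (18) with $G=\operatorname{diag}(I,\dots,I,0)$. Under the new law, $z_t$ is Gaussian with a covariance $Y_a$ that depends only on $a$. Its mean is $\Gamma^{1/2}u_t$ plus a linear function of $x_s,u_s,\dots,u_{t-1}$. Since $\mathsf E'[\Pi_t\mid\mathcal F_s]$ is finite, $2\eta Y_a\prec I$. Applying (18) to $z_t$ gives

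$$\mathsf E'[\Pi_t\mid\mathcal F_s]\ge e^{\eta g(a)}\,\mathsf E'[\Pi_{t-1}\mid\mathcal F_s],\qquad g(a)=-\frac1{2\eta}\ln\det(I-2\eta Y_a).$$

Equality holds when $u_t$ makes the mean of $z_t$ zero. This choice is admissible, because the controller knows $x_s$ and its own past inputs. Taking expectations and iterating over $t$ proves (13).

*Monotonicity.* Clearly $g\ge0$. For $a\ge1$, the matrix $\Sigma_a$ is a leading principal block of $\Sigma_{a+1}$, so $g(a+1)<\infty$ implies $g(a)<\infty$. In that case, take the reweighted law that defines $Y_{a+1}$ and condition it also on $x_{s+1}$. The result is a reweighted law of the same form with age $a$, so the conditional covariance of $z_t$ is $Y_a$. The law of total covariance gives $Y_{a+1}\succeq Y_a$, and thus $g(a+1)\ge g(a)$.

*The guarantee.* Let $\bar a$ be the largest age that occurs under $\theta'$. Finiteness of $J^\eta(\theta')$ implies $g(\bar a)<\infty$. If $\bar a<D$, then (14) and $C(\theta')\le b$ imply $M(\bar a)=1$. By (7), $N_\rho(\bar a)\ge1$, so the age under $\theta^\rho$ never exceeds $\bar a$. This is trivially true if $\bar a=D$.

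For both schedules, $J^\eta-J^{\eta,0}$ is therefore given by (4) with the weights $r_a=g(a+1)-g(a)$ for $a<\bar a$, and $r_a=0$ otherwise. The proof of Proposition 1 and the sufficiency part of Proposition 2 use only that the weights are finite and nonnegative. They give the stated inequality. ∎
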